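# A Fast Kernel Selector and Interior Minimax Rates for Structured Multivariate Regression

Claude

*Autonomous unpublished manuscript*

SUMMARY

The formula for the asymptotically optimal pair of bandwidths breaks down when the regression surface solves certain differential equations. Equations of the same kind define additive, multi-index and projection pursuit models. We study every class of functions of $d$ variables given by a finite system of homogeneous linear equations with constant coefficients and by $L_2$-bounds on derivatives. The bounds must include their lower order terms and all derivatives up to some order above $d/2$. Errors are Gaussian, the design is regular, and the mean integrated squared error is taken over an inner part of the design region. Unless the system is hypoelliptic, the minimax risk has exact order $\{(\log n)^\kappa/n\}^{2/(2+\gamma)}$, with exponents determined by the real frequencies that lie near the complex zeros of the system. The effective dimension can be any rational number of at least 1. One convolution estimator attains this order for all these classes. It uses no knowledge of the equations, the smoothness or the variance, and for fixed $d$ it takes $O(n\log n)$ operations. For hypoelliptic systems it is optimal up to a factor $n^\varepsilon$, for every $\varepsilon>0$.

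*Keywords*: ADAPTIVE ESTIMATION; BANDWIDTH SELECTION; EFFECTIVE DIMENSION; KERNEL ESTIMATOR; MINIMAX RATE

## 1. INTRODUCTION

Nonparametric estimates of a surface deteriorate quickly as the number of variables grows (Stone, 1982), unless the surface has some structure and the smoother uses it (Stone, 1985). An automatic method should therefore find the structure as well as the amount of smoothing.

For bivariate kernel regression Herrmann *et al.* (1995) proposed an iterative plug-in rule which avoids a numerical search over the bandwidths. Their simulations include a 'tunnel', constant in one direction, for which the underlying asymptotic formula is invalid and cross-validation does better. That formula fails exactly when the surface satisfies $a\,r_{tt}+b\,r_{uu}=0$, for some $a,b\ge0$ not both 0, on the region where the error is measured. It is thus silent in cases where a much smaller error should be possible. This raises two questions. How accurately can a surface be estimated when its derivatives are linearly dependent? Can a rule without numerical search reach this accuracy when the dependence is unknown?

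Answers are available for particular structures. Cross-validated bandwidths can remove irrelevant variables (Hall *et al.*, 2007), and bandwidth matrices can exploit a multi-index form (Conn and Li, 2019; Moriyama, 2026). Goldenshluger and Lepski (2009) and Baraud and Birgé (2014) adapted to additive and index structures by searching large families of estimators or models. Juditsky and Nemirovski (2010) adapted, up to logarithmic factors, to functions that are locally close to signals which some filter recovers at a parametric rate, harmonic functions among them. For a known differential operator, rates were studied by Arnone *et al.* (2022) and Doumèche *et al.* (2024), and for elliptic and hyperbolic equations by Doumèche (2026). Combettes and Dũng (2014) found the widths of periodic classes defined by one non-degenerate operator.

Here we answer both questions for arbitrary homogeneous linear systems with constant coefficients, combined with isotropic, anisotropic, mixed or more general bounds on derivatives. No boundary conditions are imposed. We assume Gaussian errors, a regular design and more than $d/2$ square-integrable derivatives, which means two derivatives for $d=2,3$. Like Herrmann *et al.* (1995), we measure the error with a weight function that vanishes near the boundary. The minimax rate is then in general governed by neither the real nor the complex dimension of the zero set of the system. For example, solutions of $\partial_1\partial_3r=\partial_2^3r$ are as hard to estimate as functions of $4/3$ variables. A single estimator attains all these rates with no logarithmic loss. The exception is formed by hypoelliptic systems, for which we show only that both its risk and the minimax risk are $n^{-1+o(1)}$.

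Section 2 gives the model and the minimax rates. The selector is described in Section 3, and Section 4 treats its computation and some examples. The proofs of the theorems are in the appendices.

## 2. STRUCTURED MULTIVARIATE REGRESSION

Let $A$ be a non-empty open subset of $(0,1)^d$. We observe
$$Y_i=r(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with fixed $x_i\in A$ and independent $N(0,\sigma^2)$ errors, $\sigma>0$. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

Divide the unit cube into congruent half-open cubes of side $h=h_n$, called cells. The design is *regular* if, for some $h=O(n^{-1/(d+1)})$, every cell contained in $A$ holds at least $cnh^d$ design points. This is so if $A$ has a partition into sets $A_i\ni x_i$ of volume $O(n^{-1})$ and diameter $O(n^{-1/d})$, as in Herrmann *et al.* (1995). By Chernoff's bound, an independent sample from a density bounded below on $A$ is almost surely regular. Our results then hold conditionally on the design.

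The risk of an estimator is
$$\mathrm{MISE}(\hat r,r)=E\int\omega(x)\{\hat r(x)-r(x)\}^2\,dx,$$
where $\omega\ge0$ is continuous, is not identically 0 and has compact support in $A$.

For $d=2$ write $I_{tt}=\int\omega r_{tt}^2$, $I_{uu}=\int\omega r_{uu}^2$ and $I_{tu}=\int\omega r_{tt}r_{uu}$. For a second-order product kernel the infimum of the asymptotic MISE over the two bandwidths is proportional to
$$(I_{tt}^{1/2}I_{uu}^{1/2}+I_{tu})^{1/3}\,n^{-2/3}.\tag{2.1}$$
By the Cauchy–Schwarz inequality this vanishes exactly in the case described in Section 1. We therefore consider classes in which some quadratic functionals of the derivatives are bounded and others vanish.

Let $\mathcal P$ and $\mathcal Q$ be finite sets of real polynomials in $d$ variables. With derivatives in the sense of distributions, put
$$\mathcal F=\Big\{r:\ \sum_{Q\in\mathcal Q}\int_A\{Q(\partial)r\}^2\le1,\quad P(\partial)r=0\text{ on }A\text{ for all }P\in\mathcal P\Big\}.$$
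The function $e_\zeta(x)=\exp(2\pi i\,\zeta\cdot x)$ solves the equations if and only if $\zeta$ belongs to
$$V=\{\zeta\in\mathbf C^d:\ P(2\pi i\zeta)=0\text{ for all }P\in\mathcal P\}.$$
We call $\mathcal F$ *admissible* if

(i) the linear span of $\mathcal Q$ is closed under differentiation and contains all polynomials of degree at most $s_0=\lfloor d/2\rfloor+1$, and

(ii) $V$ is not empty.

By condition (i), $\mathcal F$ is bounded in the Sobolev space $H^{s_0}(A)$, so its members are continuous. By the Nullstellensatz, condition (ii) excludes only systems whose sole solution is 0. The set $\mathcal P$ may be empty, and other radii are obtained by rescaling $\mathcal Q$.

For $\zeta\in\mathbf C^d$ and $\xi\in\mathbf R^d$ define
$$W(\zeta)=\Big\{\sum_{Q\in\mathcal Q}|Q(2\pi i\zeta)|^2\Big\}^{1/2},\qquad \rho(\xi)=\min_{\zeta\in V}|\xi-\zeta|.$$
If $p$ is the largest degree in $\mathcal Q$, condition (i) and Taylor's formula give
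$$W(\xi)\ge c(1+|\xi|)^{s_0},\qquad W(\zeta+z)\le C(1+|z|)^pW(\zeta).\tag{2.2}$$
The rate is determined by
$$v(T,L)=\mathrm{vol}\{\xi\in\mathbf R^d:\ W(\xi)\le T,\ \rho(\xi)\le L\}.$$
The system is called *hypoelliptic* if $\rho(\xi)\to\infty$ as $|\xi|\to\infty$ (Hörmander, 1958). The Laplace and heat equations are examples.

**Proposition 1.** For every admissible class there are a rational $\gamma\ge0$, an integer $\kappa\ge0$ and constants $L_0$, $C_1$ such that
$$v(T,L)\asymp T^\gamma(\log T)^\kappa\qquad\text{as }T\to\infty,\text{ for each fixed }L\ge L_0,\tag{2.3}$$
$$v(T,L)\le CL^{C_1}T^\gamma\{\log(2+T)\}^\kappa\qquad\text{for all }T>0,\ L\ge1.\tag{2.4}$$
If the system is hypoelliptic then $\gamma=\kappa=0$. Otherwise $\gamma\ge1/p$.

**Theorem 1.** Let $\mathcal F$ be admissible and the design regular, and let $R_n(\mathcal F)=\inf_{\hat r}\sup_{r\in\mathcal F}\mathrm{MISE}(\hat r,r)$, the infimum being over all estimators.

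(a) If the system is not hypoelliptic,
$$R_n(\mathcal F)\asymp\left\{\frac{(\log n)^\kappa}{n}\right\}^{2/(2+\gamma)}.$$

(b) If it is hypoelliptic, $c/n\le R_n(\mathcal F)\le C_\varepsilon n^{-1+\varepsilon}$ for every $\varepsilon>0$.

The lower bounds hold for every design.

## 3. ITERATIVE KERNEL SELECTION

A vector or matrix of bandwidths essentially retains the frequencies in a box or an ellipsoid. The sets measured by $v(T,L)$ can be curved and branched, so we select the set of retained frequencies itself.

We first transfer the data to a rectangular partition. Fix an infinitely differentiable $\chi$ with compact support in $A$, such that $0\le\chi\le1$ and $\chi=1$ on the support of $\omega$. Group the cells into cubical blocks of $M^d$ cells, where $M\ge2$ depends only on $d$ (Appendix A). Only blocks that meet the support of $\chi$ are used. We take $n$ so large that they lie in a fixed compact subset of $A$.

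On each such block let $\tilde Y$ be the polynomial of degree less than $s_0$ whose cell means are closest, in least squares, to the cell means of $\chi(x_i)Y_i$. Cell means are always averages over the design points in the cell. Elsewhere put $\tilde Y=0$. Let $\nu=4h^d/n_{\min}$, where $n_{\min}$ is the smallest number of design points in a cell of these blocks. Then $\nu=O(n^{-1})$.

Within the blocks form as many disjoint pairs $(i,j)$ of design points as possible. Let $\hat\sigma^2$ be the mean of $(Y_i-Y_j)^2/2$ over these pairs, and set
$$\lambda=24(d+3)\,\nu\hat\sigma^2 .$$

Choose the integer $J$ with $n^{1/d}\le2^{J-1}<2n^{1/d}$, and let $\Gamma=\{-2^{J-1},\dots,2^{J-1}-1\}^d$. Repeated halving divides $\Gamma$ into *dyadic cubes* of sides $2^J,\dots,2,1$. Each cube of side greater than 1 has $2^d$ children. With $\hat\theta_k=\int\tilde Ye_{-k}$ the algorithm is as follows:

(a) set $G(\{k\})=(|\hat\theta_k|^2-\lambda)_+$ for $k\in\Gamma$;

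(b) for $j=1,\dots,J$ and each dyadic cube $U$ of side $2^j$ set
$$G(U)=\Big\{\sum_{U'\text{ child of }U}G(U')-\lambda\Big\}_+;$$

(c) let $\hat S$ consist of those $k\in\Gamma$ for which $G(U)>0$ for every dyadic cube $U\ni k$, and put
$$\hat r(x)=\int\hat K(x-y)\tilde Y(y)\,dy,\qquad \hat K(x)=\sum_{k\in\hat S}\cos(2\pi k\cdot x).\tag{3.1}$$

This is the pruning recursion of dyadic regression trees (Donoho, 1997), applied to the periodogram. An isolated frequency must pay $\lambda$ at each of about $\log n$ levels. Frequencies in a connected set share the higher cubes and pay a bounded multiple of $\lambda$ each, even if the set is only a curve. That connected supports are cheap to encode is known from structured sparsity (Huang *et al.*, 2011).

Call $k,k'\in\mathbf Z^d$ neighbours if $\max_j|k_j-k_j'|=1$, and let $\mathrm{comp}(S)$ be the number of connected components of $S\subset\mathbf Z^d$. Write $\theta_k=\int\chi re_{-k}$.

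**Theorem 2.** Let the design be regular. For all large $n$, uniformly over $r$ in a bounded subset of $H^{s_0}(A)$ and over finite sets $S\subset\mathbf Z^d$, the estimator (3.1) satisfies
$$\mathrm{MISE}(\hat r,r)\le C\Big\{\sum_{k\notin S}|\theta_k|^2+\frac{1+|S|+\mathrm{comp}(S)\log n}{n}\Big\}.\tag{3.2}$$

This includes a comparison with all bandwidth matrices. Let $K$ be an integrable kernel, let $K_H=|\det H|^{-1}K(H^{-1}\cdot)$ with $\|H\|\le1$, and extend $g=\chi r$ periodically. The Fourier transform of $K$ has modulus at most $\frac12$ outside some ball of radius $R$. Take for $S$ the lattice points whose centred closed unit cubes meet the ellipsoid $\{|H^T\xi|\le R\}$. This set is connected and has at most $C/|\det H|$ elements. Hence
$$\mathrm{MISE}(\hat r,r)\le C_K\inf_H\Big\{\int_{[0,1]^d}(K_H*g-g)^2+\frac1{n|\det H|}\Big\}+\frac{C\log n}{n}.$$

Our main result is that the same estimator attains the rates of Theorem 1.

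**Theorem 3.** Let the design be regular. For every admissible class $\mathcal F$ whose system is not hypoelliptic, the estimator (3.1) satisfies
$$\sup_{r\in\mathcal F}\mathrm{MISE}(\hat r,r)\le CR_n(\mathcal F)$$
for all large $n$. More generally, uniformly over $r$ in a bounded subset of $H^{s_0}(A)$,
$$\mathrm{MISE}(\hat r,r)\le C\Big\{R_n(\mathcal F)+\inf_{f\in\mathcal F}\int_A(r-f)^2\Big\}.\tag{3.3}$$
For hypoelliptic systems both bounds hold with $n^{-1+\varepsilon}$ in place of $R_n(\mathcal F)$, for every $\varepsilon>0$. The constants may depend on $\mathcal F$ and $\varepsilon$, but the estimator does not.

## 4. IMPLEMENTATION AND EXAMPLES

The block fits, $\hat\sigma^2$ and the selection of $\hat S$ take $O(n)$ operations. On the cell with corner $hl$ write $\tilde Y(x)=\sum_\alpha c_{l\alpha}(x/h-l)^\alpha$. Then
$$\hat\theta_k=h^d\sum_{|\alpha|<s_0}\Big\{\int_{[0,1]^d}y^\alpha e_{-hk}(y)\,dy\Big\}\sum_lc_{l\alpha}e_{-k}(hl).$$
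The integrals are elementary, and the inner sums are discrete Fourier transforms of size $h^{-d}=O(n)$. For fixed $d$ the total cost is therefore $O(n\log n)$, including evaluation on a grid of order $n$ points.

Without equations Theorem 1 gives familiar rates. Anisotropic smoothness with integers $s_1,\dots,s_d\ge s_0$ has $W\asymp1+\sum|\xi_j|^{s_j}$, so $\gamma=\sum1/s_j$ and $\kappa=0$. Mixed smoothness $s\ge s_0$ has $W\asymp\prod(1+|\xi_j|)^s$, so $\gamma=1/s$ and $\kappa=d-1$. The same holds in any linear coordinates, which the selector need not know.

From now on let $\mathcal Q$ consist of all monomials of degree at most $s$, where $s\ge s_0$, and call $\delta=s\gamma$ the effective dimension. For large fixed $L$ the tube $\{\rho\le L\}$ has volume of order $R^\delta(\log R)^\kappa$ within the ball of radius $R$. If $\delta>0$ the minimax rate is $\{(\log n)^\kappa/n\}^{2s/(2s+\delta)}$.

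*Bivariate surfaces.* Suppose that $d=2$ and that $\mathcal P$ contains some $P\neq0$, and put $F(\zeta)=P(2\pi i\zeta)$. If $\rho(\xi)\le L$, Taylor's formula gives $|F(\xi)|\le C|\partial^\alpha F(\xi)|$ for some $\alpha\ne0$ with $\partial^\alpha F\not\equiv0$. Passing from $F$ to $\partial^\alpha F$ one derivative at a time, we find a derivative $F_1\not\equiv0$, possibly $F$ itself, and an index $j$ with $|F_1(\xi)|\le C|\partial_jF_1(\xi)|$. On almost every line parallel to the $j$th axis, this confines $\xi_j$ to a bounded distance from the roots of $F_1$.

The tube therefore has volume $O(R)$, and Proposition 1 leaves two possibilities. The rate is $n^{-1+o(1)}$ for hypoelliptic systems and exactly $n^{-2s/(2s+1)}$ for all others. For $s=2$ this covers the equations behind the failure of expression (2.1), when they hold on $A$. If $ab=0$, as for the tunnel, the rate is $n^{-4/5}$. If $ab>0$ it is $n^{-1+o(1)}$. Additive surfaces also have rate $n^{-4/5}$, although for them expression (2.1) is typically of order $n^{-2/3}$.

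*Sums of index functions.* Let $r(x)=\sum_{j=1}^Ng_j(\pi_jx)$ lie in a fixed ball of $H^s(A)$. Here the $g_j$ are continuous and the $\pi_j$ are orthogonal projections onto subspaces $E_j$ of dimension at most $m$, with $1\le m<d$. Then $\prod_j(u_j\cdot\partial)r=0$ whenever $u_j\perp E_j$ for all $j$. For this system $\rho$ is the distance to $\bigcup E_j$, so
$$\mathrm{MISE}(\hat r,r)=O(n^{-2s/(2s+m)}).$$
For fixed $N$ this bound is uniform over the unknown subspaces. Indeed, in Lemma 1 below we may take the product of the linear forms $\zeta\cdot(\xi-\pi_j\xi)$. Also $v(T,L)\le CNL^dT^{m/s}$, and the sets $\Omega_T$ of Appendix D form one semialgebraic family in $T$ and the $\pi_j$. Additive, interaction, multi-index and projection pursuit models are thus handled without a search over directions.

*Fractional dimensions.* For $d=3$ consider
$$\partial_1^a\partial_3r=\partial_2^br,\qquad 1\le a<b,\quad b-a\text{ even}.$$
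On $V$ the monomial $\zeta_1^a\zeta_3$ is a fixed, non-zero, purely imaginary multiple of $\zeta_2^b$. If $\zeta\in V$ and $|\mathrm{Im}\,\zeta|\le L$, the three coordinates cannot all be large, since both monomials would then have arguments close to multiples of $\pi$. If $\zeta_2$ is bounded, so is $\zeta_1$ or $\zeta_3$. Hence either $\zeta_3=O(1)$ and $\zeta_2=O(|\zeta_1|^{a/b})$, or $\zeta_1=O(1)$ and $\zeta_2=O(|\zeta_3|^{1/b})$.

Conversely, solving for $\zeta_3$ shows that $\rho$ is bounded on $\{|\xi_2|^b\le|\xi_1|^a,\ |\xi_3|\le1\}$. It follows that
$$\delta=1+a/b,\qquad\kappa=0,$$
whereas $V$ has complex dimension 2 and its real points form two lines. For $\partial_1\partial_3r=\partial_2^3r$ and $s=2$ the minimax rate is $n^{-3/4}$. Each further variable that does not enter the equation adds 1 to $\delta$. Together with the integer cases above, every rational $\delta\ge1$ occurs.

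*Logarithmic factors.* For $d=4$ and $(\partial_1^2\partial_2^2+\partial_3^2\partial_4^2)r=0$, the set $V$ is given by $\zeta_1\zeta_2=\pm i\zeta_3\zeta_4$. As before, one coordinate is bounded on the tube. If it is the fourth, then $(1+|\xi_1|)(1+|\xi_2|)=O(R)$ within the ball of radius $R$. Conversely $\rho$ is bounded on $\{|\xi_1\xi_2|\le|\xi_3|,\ |\xi_4|\le1\}$. Thus $\delta=2$ and $\kappa=1$.

All these results concern orders of magnitude. The constant in $\lambda$ was chosen for the proof, and its calibration for small samples is not studied here.

## APPENDIX A

We prove Theorem 2. The probabilistic step follows the penalization argument of Birgé and Massart (2001).

*The block fits.* Let $f$ be a polynomial of degree less than $s_0$ on a block $B$, with cell means $\bar f_l$. By scaling and equivalence of norms, the oscillation of $f$ on a cell is at most $CM^{-1}\mathrm{vol}(B)^{-1/2}\|f\|_{L_2(B)}$, where $C$ depends only on $d$. Fix $M\ge\max(2,2C)$. Then
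$$\|f\|_{L_2(B)}^2\le4h^d\sum_l\bar f_l^{\,2}.$$
So the fit is unique and reproduces such polynomials. Since least squares is an orthogonal projection, the fit $\tilde y$ to any data $y_i$ satisfies
$$\|\tilde y\|^2_{L_2(B)}\le4h^d\sum_l\bar y_l^2\le\nu\sum_{x_i\in B}y_i^2.\tag{A.1}$$

Let $g=\chi r$. The Sobolev and Bramble–Hilbert inequalities (Brenner and Scott, 2008, chapter 4) give a polynomial $f$ of degree less than $s_0$ with $\sup_B|g-f|\le Ch^{s_0-d/2}\|g\|_{H^{s_0}(B)}$. Apply the first inequality in (A.1) to $g-f$ and sum over blocks. This gives $\|E\tilde Y-g\|_2^2=O(h^{2s_0})=O(n^{-1})$, since $2s_0\ge d+1$. Also $\sum_{k\notin\Gamma}|\theta_k|^2=O(n^{-2s_0/d})$. With $\bar\theta_k=E\hat\theta_k$ on $\Gamma$ and $\bar\theta_k=0$ elsewhere, we obtain
$$\|\bar\theta-\theta\|^2=O(n^{-1}).\tag{A.2}$$

*The recursion.* Let $\tau(S)$ be the number of dyadic cubes that meet $S$. A subscript $S$ on a sequence means that its entries outside $S$ are set to 0. By induction on the side of $U$, the value $G(U)$ is the maximum, over $S\subset U$, of $\|\hat\theta_S\|^2$ minus $\lambda$ times the number of dyadic subcubes of $U$ that meet $S$. A maximizer is the empty set if $G(U)=0$, and otherwise the union of the maximizers for the children. Hence $\hat S$ maximizes
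$$\|\hat\theta_S\|^2-\lambda\tau(S),\qquad S\subset\Gamma.\tag{A.3}$$

A connected set of $N$ lattice points is covered by a walk with at most $2N$ vertices. Any $2^j$ consecutive vertices meet at most $2^d$ dyadic cubes of side $2^j$. The set therefore meets at most $2^d(2N2^{-j}+1)$ such cubes. Summing over $j$ and over components, for every finite $S\subset\mathbf Z^d$,
$$\tau(S\cap\Gamma)\le2^d\{4|S|+(J+1)\,\mathrm{comp}(S)\}.\tag{A.4}$$

*The noise.* Put $z=\hat\theta-\bar\theta$ on $\Gamma$. By (A.1) and Bessel's inequality, $\|z_S\|^2$ is a non-negative quadratic form in the errors, with rank at most $2|S|$ and eigenvalues at most $\nu$. Thus
$$E\exp\{\|z_S\|^2/(4\sigma^2\nu)\}\le2^{|S|}\le2^{\tau(S)}.$$
A set $S\subset\Gamma$ with $\tau(S)=t\ge1$ is determined by listing its cubes in breadth-first order and recording which children of each meet $S$. There are therefore at most $\binom{2^dt}{t-1}\le(e2^d)^t$ such sets.

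Let $\lambda_0=4(d+3)\sigma^2\nu$ and $\Delta=\max_{S\subset\Gamma}\{\|z_S\|^2-\lambda_0\tau(S)\}$, so that $\Delta\ge0$. Then
$$E\exp\{\Delta/(4\sigma^2\nu)\}\le\sum_{t\ge0}(2^{d+1}e^{-d-2})^t\le2.$$
Jensen's inequality gives $E\Delta=O(n^{-1})$.

*The risk.* Suppose that $\hat\sigma^2\ge\sigma^2/2$, so that $\lambda\ge3\lambda_0$. Fix $S\subset\Gamma$ and put $\beta=\|\bar\theta_{\Gamma\setminus S}\|^2$. By (A.3),
$$\|\hat\theta_{S\setminus\hat S}\|^2+\lambda\tau(\hat S)\le\|\hat\theta_{\hat S\setminus S}\|^2+\lambda\tau(S)\le2\beta+2\lambda_0\tau(\hat S)+2\Delta+\lambda\tau(S).$$
Hence $\|\hat\theta_{S\setminus\hat S}\|^2+\lambda_0\tau(\hat S)\le2\beta+2\Delta+\lambda\tau(S)$. It follows that
$$\|\hat\theta_{\hat S}-\bar\theta\|^2\le\|z_{\hat S}\|^2+\beta+2\|\hat\theta_{S\setminus\hat S}\|^2+2\|z_S\|^2\le5\beta+7\Delta+3\lambda\tau(S).\tag{A.5}$$

The variance estimator uses $n'\ge cn$ pairs, and $n'\hat\sigma^2/\sigma^2$ has a non-central $\chi^2$-distribution with $n'$ degrees of freedom. So the event $\hat\sigma^2<\sigma^2/2$ has probability at most $e^{-cn}$. The left-hand side of (A.5) never exceeds $\nu\sum\epsilon_i^2+\|\bar\theta\|^2$, which has a bounded second moment. This event therefore contributes $o(n^{-1})$ to the risk.

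By the Sobolev inequality $r$ is uniformly bounded on the blocks used, so $E\lambda=O(n^{-1})$. Finally, $\hat r=\mathrm{Re}\sum_{k\in\hat S}\hat\theta_ke_k$, and $g=r$ on the support of $\omega$. Thus $\mathrm{MISE}(\hat r,r)\le CE\|\hat\theta_{\hat S}-\theta\|^2$. Apply (A.5) to $S\cap\Gamma$ and use (A.2) and (A.4) to obtain (3.2). ∎

## APPENDIX B

We show that the Fourier coefficients of a tapered solution decay away from $V$, with no loss of smoothness. The method goes back to the theory of hypoellipticity (Hörmander, 1958). Let $I$ be the ideal of complex polynomials generated by $P(2\pi i\zeta)$, $P\in\mathcal P$. The first lemma is a weak form of a theorem of Lech (1958), and we include a proof. For the standard facts about complex varieties see Mumford (1976).

**Lemma 1.** There are $\mu$ and $c>0$ such that, whenever $\rho(\xi)>0$, some $F\in I$ of degree at most $\mu$ has no zero in the complex ball $|\zeta-\xi|<c\rho(\xi)$.

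*Proof.* There is nothing to prove if $V=\mathbf C^d$. Otherwise let $Z$ be an irreducible component of $V$, of dimension $l<d$. The restrictions to $Z$ of the polynomials of degree at most $t$ span a space of dimension $O(t^l)$. Fix $t$ for which this dimension is less than $\binom{t+l+1}{l+1}$. Then any $l+2$ affine functions satisfy a non-trivial homogeneous relation of degree $t$ on $Z$. Likewise any $l+1$ affine functions satisfy a non-trivial relation of degree at most $t$. The choice of $t$ does not involve $\xi$.

Move the origin to $\xi$. We construct a complex subspace $E$ of dimension $l+1$ whose orthogonal projection satisfies
$$|\pi_E\zeta|\ge c|\zeta|\qquad(\zeta\in Z),\tag{B.1}$$
with $c$ depending only on $t$ and $d$. Start from $E=\mathbf C^d$.

Suppose that (B.1) holds and that $\dim E\ge l+2$. Some non-zero homogeneous polynomial $\Phi$ of degree $t$ on $E$ vanishes on $\pi_EZ$. Normalize it so that the maximum of $|\Phi|$ on the unit sphere is 1, attained at $w$. By equivalence of norms, $\Phi$ has a Lipschitz constant $C=C(t,d)\ge1$ on the unit ball. Every unit zero $u$ of $\Phi$ is thus at distance at least $1/C$ from all points $e^{i\phi}w$, and so $|\langle u,w\rangle|\le1-1/(2C^2)$. Hence (B.1) persists, with a smaller $c$, when $E$ is replaced by the orthogonal complement of $w$ in $E$. Repeat until $\dim E=l+1$.

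By (B.1) the fibres of $\pi_E$ on $Z$ are bounded algebraic sets, and so are finite. The Zariski closure $Z'$ of $\pi_EZ$ is therefore an irreducible hypersurface in $E$. It equals the Euclidean closure, so it has no point of norm less than $c\rho(\xi)$. Its irreducible equation $\Phi_Z$ divides a non-zero polynomial of degree at most $t$. Thus $\Phi_Z\circ\pi_E$ has degree at most $t$, vanishes on $Z$ and has no zero in the ball of radius $c\rho(\xi)$.

The product of these polynomials over all components lies in the radical of $I$. A fixed power of the radical is contained in $I$, and the same power of the product is the required $F$. ∎

**Lemma 2.** If $\mathcal F$ is admissible, then for every integer $q\ge1$
$$\sup_{r\in\mathcal F}\sum_{k\in\mathbf Z^d}W(k)^2\{1+\rho(k)\}^{2q}|\theta_k|^2<\infty.$$

*Proof.* Let $\rho(k)\ge1$. Take $F$ from Lemma 1 at $\xi=k$, normalized by $F(k)=1$. Factorizing $F$ on each complex line through $k$ shows that $|F|\le2^\mu$ on the ball of radius $c\rho(k)$. The polynomial $F_q=1-(1-F)^q$ is a multiple of $F$ and so belongs to $I$. By Cauchy's inequalities,
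$$F_q(k+z)=1+\sum_{q\le|\alpha|\le q\mu}f_\alpha z^\alpha,\qquad|f_\alpha|\le C\rho(k)^{-q}.$$

With $D=\partial/(2\pi i)$ we have $F_q(D)r=0$ on $A$. Testing against $\chi e_{-k}$ gives $\int re_{-k}F_q(k-D)\chi=0$, that is,
$$\theta_k=-\sum_\alpha f_\alpha\int re_{-k}(-D)^\alpha\chi .$$
Including the term $\alpha=0$ to cover the case $\rho(k)<1$, we obtain for all $k$
$$\{1+\rho(k)\}^q|\theta_k|\le C\sum_{|\alpha|\le q\mu}\Big|\int re_{-k}\,\partial^\alpha\chi\Big|.$$
For each of the finitely many functions $\phi=\partial^\alpha\chi$, Parseval's identity gives
$$\sum_kW(k)^2\Big|\int r\phi e_{-k}\Big|^2=\sum_{Q\in\mathcal Q}\|Q(\partial)(\phi r)\|_2^2 .$$
The right-hand side is bounded on $\mathcal F$, by condition (i) and Leibniz's formula $Q(\partial)(\phi r)=\sum_\beta(\partial^\beta\phi)\,Q^{(\beta)}(\partial)r/\beta!$. ∎

## APPENDIX C

We prove Proposition 1. That such volumes grow like powers times logarithms is known (Comte *et al.*, 2000). We give an argument because we also need the bound (2.4), which is uniform in $L$.

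The functions $W$ and $\rho$ on $\mathbf R^d$ are semialgebraic. We use cell decomposition and two standard facts (Bochnak *et al.*, 1998). First, the members of a semialgebraic family of sets have a bounded number of connected components. Second, a semialgebraic function of one variable is either eventually 0 or asymptotic at infinity to a multiple of a rational power.

We also use the preparation theorem (van den Dries and Speissegger, 2002) in the following form. Let finitely many positive semialgebraic functions $f_j(w,y)$, $y\in\mathbf R$, be given on a semialgebraic set. Then the set has a finite semialgebraic partition such that, on each piece,
$$y\ne\vartheta(w),\qquad f_j(w,y)\asymp a_j(w)|y-\vartheta(w)|^{b_j},$$
with semialgebraic $\vartheta$ and $a_j$ and rational $b_j$.

Call a function a *term* if it has the form $1_Xf\prod_j\log g_j$, where the product is finite, $X$, $f$ and the $g_j$ are semialgebraic, and $f>0$ and $g_j\ge2$ on $X$.

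**Lemma 3.** Suppose that a term $F(w,y)$ has bounded support and a finite integral in $y$ for each $w$. Then $\int F(w,y)\,dy$ is comparable, uniformly in $w$, to a finite sum of terms in $w$.

*Proof.* Apply the preparation theorem and a cell decomposition, discard cells that are graphs, and substitute $u=|y-\vartheta(w)|$. We may then assume that $u$ ranges over an interval $(\alpha,\beta)$ with $0\le\alpha(w)<\beta(w)<\infty$, and that $f\asymp a(w)u^b$ and $g_j\asymp a_j(w)u^{b_j}$. For $u,u'$ in this interval,
$$\log g_j(w,u)\le C\{1+|\log(u/u')|\}\log g_j(w,u').$$
If $b\le-1$, finiteness of the integral forces $\alpha>0$. It follows that the integral is comparable to

(a) $(\beta-\alpha)F\{w,(\alpha+\beta)/2\}$ if $\beta\le4\alpha$,

(b) $\beta F(w,\beta/2)$ if $\beta>4\alpha$ and $b>-1$,

(c) $\alpha F(w,2\alpha)$ if $\beta>4\alpha$ and $b<-1$.

There remains the case $\beta>4\alpha$ and $b=-1$. Each $\log g_j$ is comparable to a positive affine function of $\log u$ on $(\log\alpha,\log\beta)$. Such a function is at most twice its central value, and on the middle half of the interval it is at least half that value. With $u_0=(\alpha\beta)^{1/2}$, the integral is therefore comparable to $u_0F(w,u_0)\log(\beta/\alpha)$. All four expressions, restricted to the relevant sets of $w$, are terms. ∎

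Apply Lemma 3 successively to the $d$ coordinates of $\xi$, starting from the indicator of $\{W\le T,\rho\le L\}$. Its hypotheses hold at each step because this set is bounded. Thus $v(T,L)$ is comparable to a finite sum of terms in $(L,T)$.

Now prepare these terms in the variable $T$. Semialgebraic functions of $L$ grow at most polynomially. So for suitable $L_0\ge2$ and $C_0\ge1$, the region $\{L\ge L_0,\ T\ge L^{C_0}\}$ lies in a single piece of each partition, and $|T-\vartheta(L)|\asymp T$ there. Each term that does not vanish on this region has
$$f\asymp L^aT^b,\qquad g_j\asymp L^{a_j}T^{b_j},$$
with rational exponents. There is at least one such term, because $V\neq\emptyset$.

Since $g_j\ge2$, we have $b_j\ge0$. If $b_j>0$, then $\log g_j\le C\log T$ on the region, and $\log g_j\asymp\log T$ as $T\to\infty$ for fixed $L$. If $b_j=0$, then $\log2\le\log g_j\le CL$. Let $(\gamma,\kappa)$ be the lexicographically largest of the pairs $(b,\#\{j:b_j>0\})$. This proves (2.3), and (2.4) on the region. As $v$ increases with $T$, we have $\gamma\ge0$.

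For $L\ge L_0$ and $T<L^{C_0}$, (2.4) holds because $v\le CT^d\le CL^{dC_0}$ and $v=0$ for $T<\min W$. For $L<L_0$ it follows by monotonicity in $L$.

If the system is hypoelliptic, every tube $\{\rho\le L\}$ is bounded, so $\gamma=\kappa=0$. Otherwise some tube is unbounded. Being semialgebraic, it meets every large sphere about the origin. The tube $\{\rho\le L+1\}$ then has volume at least $cR$ within the ball of radius $R$, where $W\le CR^p$. Hence $\gamma\ge1/p$. ∎

## APPENDIX D

We prove Theorems 1 and 3. If $\gamma>0$, define $T$ by $T^{2+\gamma}=n/(\log n)^\kappa$. Then $T^{-2}$ is the claimed rate, and
$$T^\gamma(\log T)^\kappa\asymp nT^{-2}.\tag{D.1}$$
If $\gamma=0$, let $T=n^{1/2}$.

*Upper bounds.* Put
$$\Omega_T=\{\xi\in\mathbf R^d:\ W(\xi)\{1+\rho(\xi)\}^q\le T\},$$
and let $S_T$ be the set of lattice points whose centred closed unit cubes meet $\Omega_T$. By Lemma 2,
$$\sup_{r\in\mathcal F}\sum_{k\notin S_T}|\theta_k|^2\le CT^{-2}.\tag{D.2}$$

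The sets $\Omega_T$ form a semialgebraic family, so they have a bounded number of components. The cubes meeting one component have a connected set of centres. Hence $\mathrm{comp}(S_T)\le C$. By (2.2) and the Lipschitz continuity of $\rho$, all these cubes lie in $\Omega_{CT}$, so $|S_T|\le\mathrm{vol}(\Omega_{CT})$.

If $\gamma>0$, choose $q>C_1/\gamma$. Splitting according to $2^j\le1+\rho<2^{j+1}$ and using (2.4), we obtain
$$|S_T|\le\sum_{j\ge0}v(C2^{-jq}T,2^{j+1})\le CT^\gamma(\log T)^\kappa\sum_{j\ge0}2^{j(C_1-q\gamma)}\le CnT^{-2}.$$
Theorem 2 now gives $\sup_{\mathcal F}\mathrm{MISE}(\hat r,r)\le CT^{-2}$, since $(\log n)/n=o(T^{-2})$.

If $\gamma=0$, then $|S_T|\le v(CT,CT^{1/q})\le CT^{C_1/q}$. As $q$ is arbitrary and does not enter the estimator, the risk is $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

For general $r$ and any $f\in\mathcal F$, Parseval's identity and (D.2) bound $\sum_{k\notin S_T}|\theta_k|^2$ by $CT^{-2}+2\int_A(r-f)^2$. Together with the lower bound below, this gives (3.3) and its hypoelliptic counterpart.

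*Lower bounds.* Let $\gamma>0$ and $X=\{W\le T,\ \rho\le L_0\}$. Let $R$ be a large constant, chosen below independently of $n$. One of the $2d$ half-spaces on which some coordinate is at least $R$, or at most $-R$, contains a part of $X$ of volume at least $\{v(T,L_0)-(2R)^d\}/(2d)$. Choose a maximal $R$-separated set $\xi^{(1)},\dots,\xi^{(N)}$ in this part. By (2.3) and (D.1), $N\ge cnT^{-2}$ for large $n$.

Choose $\zeta^{(j)}\in V$ with $|\zeta^{(j)}-\xi^{(j)}|\le L_0$. Put $\xi^{(-j)}=-\xi^{(j)}$ and $\zeta^{(-j)}=-\overline{\zeta^{(j)}}$. The $2N$ points $\xi^{(\pm j)}$ are $R$-separated. Since the equations have real coefficients, the functions
$$g_j=\mathrm{Re}\,e_{\zeta^{(j)}}=\tfrac12\big(e_{\zeta^{(j)}}+e_{\zeta^{(-j)}}\big)$$
solve them. They are uniformly bounded on $A$, and $W(\zeta^{(\pm j)})\le CT$ by (2.2).

Fix non-zero, non-negative, infinitely differentiable functions $\psi_1\le\omega$ and $\psi_2\ge1_A$ with compact support. For $\psi=\psi_1$ or $\psi_2$, consider the $2N\times2N$ Gram matrix
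$$\int\psi\,e_{\zeta^{(j)}}\overline{e_{\zeta^{(l)}}}.$$
Its diagonal entries lie between two positive constants that do not depend on $R$. Since the differences $\zeta^{(j)}-\xi^{(j)}$ are bounded, integration by parts bounds the other entries by $C|\xi^{(j)}-\xi^{(l)}|^{-d-1}$. The off-diagonal row sums are therefore $O(R^{-d-1})$. Fix $R$ so large that all eigenvalues of both matrices lie between two positive constants. For $r_a=\sum_{j=1}^Na_jg_j$ with $a\in\mathbf R^N$, we obtain
$$\int\omega r_a^2\ge c|a|^2,\qquad\sum_{Q\in\mathcal Q}\int_A\{Q(\partial)r_a\}^2\le CT^2|a|^2.\tag{D.3}$$

Take $a\in\{-\eta,\eta\}^N$ with $\eta^2=c'\min\{n^{-1},(NT^2)^{-1}\}$ and $c'$ small. Then every $r_a$ belongs to $\mathcal F$. For any design, two sign vectors that differ in one place give distributions with Kullback–Leibler divergence at most $Cn\eta^2/\sigma^2\le1$.

Project an arbitrary estimator onto the span of the $g_j$ in $L_2(\omega)$, and call the resulting coefficients $\hat a$. By (D.3) the loss of the estimator is at least $c|\hat a-a|^2$. By Assouad's lemma (Tsybakov, 2009, theorem 2.12), under the above divergence bound the expected number of wrongly estimated signs is at least $cN$ for some $a$. Hence
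$$R_n(\mathcal F)\ge cN\eta^2\ge c\min(N/n,\,T^{-2})\ge cT^{-2}.$$

If $\gamma=0$, take any $\zeta\in V$. The function $\mathrm{Re}\,e_\zeta$ is real analytic and not identically 0, so it has positive norm in $L_2(\omega)$. The same argument with the two functions $\pm cn^{-1/2}\mathrm{Re}\,e_\zeta$ gives $R_n(\mathcal F)\ge c/n$. ∎
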